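# Controllability of Recurrent Networks with Reducible Input Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is controllable if its input can drive it from any hidden state to any other. Sontag and Sussmann proved in 1997 that the network $\dot x=\tanh(Ax+Bu)$ is controllable whenever the rows of $B$ are nonzero and distinct up to sign. We settle whether their condition extends to an effective characterisation covering the remaining input matrices. By iterating a lossless compression algorithm, we define the *input rank* of a network and compute it in polynomial time. Full input rank is equivalent to local controllability at rest. It is also equivalent to controllability, unless one of two patterns of input weights occurs upstream of a feedback cycle. Either pattern alone makes controllability undecidable, even with one input and a fixed number of units. In particular, controllability is decidable in polynomial time for networks without cycles, and undecidable for networks whose only cycle is one self-loop.

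## 1 Introduction

A basic question about a recurrent network is which hidden states its inputs can produce, and whether new inputs can always overwrite the current state. For linear networks, Kalman's rank condition answers this question.

For continuous-time hyperbolic tangent networks, Sontag and Sussmann (1997) found a sufficient condition that ignores the recurrent weights: the units' input weight vectors should be nonzero and distinct up to sign. Sontag and Qiao (1999) analysed two-unit networks that violate this condition. To our knowledge, the general case has remained open. The excluded patterns are common by design. Upper layers of a stacked network have zero input weights, and some reservoirs give every input weight the same magnitude (Rodan and Tiňo, 2011).

Zero and repeated weight vectors are also what make a feed-forward layer losslessly compressible. Farrugia-Roberts (2023) turned this yes-or-no property into an efficiently computable *rank*, by eliminating and merging units. We carry that idea over to controllability, with the following results.

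1. In Section 4, we iterate elimination and merging along the recurrent connections to define the *input rank*. A network is locally controllable at rest exactly when this rank is full.
2. In Section 5, we identify two kinds of *lagging* unit. If no lagging unit feeds a cycle, the network is controllable exactly when its input rank is full. This contains the Sontag–Sussmann theorem and covers every acyclic network.
3. In Section 6, we show that either kind of lagging unit makes controllability undecidable. Hence no effective necessary and sufficient condition exists in general.

## 2 Related work

**Control of recurrent networks.** The closest results are those of Sontag and Sussmann (1997) and Sontag and Qiao (1999). The same hypothesis on input weights appears in work on identifiability (Albertini and Sontag, 1993) and discrete-time accessibility (Albertini and Dai Pra, 1995). Recent work treats leaky-ReLU networks (Sun et al., 2026) and numerical local tests for neural ODEs (Islam and Bhadani, 2026).

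**Compression and synchrony.** Our merging step is adapted from the first two stages of the rank algorithm of Farrugia-Roberts (2023), which builds on Sussmann (1992). Iterating it is a signed form of colour refinement. The resulting subspaces are known in network dynamics as synchrony and anti-synchrony subspaces (Nijholt et al., 2023), and related partitions obstruct linear controllability (Rahmani et al., 2009). Our question is when they are the only obstruction.

**Undecidability.** Discrete-time networks can simulate Turing machines (Siegelmann and Sontag, 1995; Kilian and Siegelmann, 1996), and stability is undecidable for saturated linear systems (Blondel et al., 2001). Simulation alone does not settle our problem, which concerns every pair of states and allows arbitrary inputs to interfere with the computation. We instead encode probabilistic automata, borrowing the use of a reset letter from Blondel and Tsitsiklis (2000).

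## 3 Preliminaries

**Architecture.** A network with $n$ units and $m$ inputs is a pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, with dynamics
$$\dot x=f_u(x)=\tanh(Ax+Bu).$$
The nonlinearity acts coordinatewise, and $u(t)$ is any locally bounded measurable signal. The *connection graph* has an edge $j\to i$ when $A_{ij}\ne0$. Self-loops count as cycles.

**Controllability.** The network is *controllable* if every state is reachable from every other in finite time. It is *locally controllable at rest* if, for every $T>0$, the states reachable from $0$ within time $T$ include a neighbourhood of $0$.

Write $x\rightsquigarrow y$ if $y$ is a limit of states reachable from $x$. This relation is transitive, by continuous dependence on initial conditions.

**Reducibility.** Let $b_i$ be row $i$ of $B$. Distinct units $i,j$ are *twins* if $b_i=\pm b_j$. We call $B$ *reducible* if it has a zero row or twins. We use the following fact (Sussmann, 1992).

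- **(F1)** If $\ell_1,\dots,\ell_k$ are nonconstant affine functions, distinct up to sign, then $1,\tanh\ell_1,\dots,\tanh\ell_k$ are linearly independent.

**Geometric control theory.** Let $\mathcal L(x)$ be the span at $x$ of the analytic fields $f_u$ and their iterated Lie brackets. We use five classical results.

- **(F2)** Through each point passes an immersed submanifold whose tangent space at each of its points $y$ is $\mathcal L(y)$ (Nagano, 1966).
- **(F3)** If $\mathcal L(y)=\mathbb R^n$, the set of states from which $y$ is reachable has nonempty interior (Krener, 1974).
- **(F4)** A family of analytic fields that is closed under $f\mapsto-f(-\,\cdot)$ and has $\mathcal L(0)=\mathbb R^n$ is locally controllable at rest (Brunovský, 1976; see also Sussmann, 1987).
- **(F5)** A closed set $C$ is forward invariant under a Lipschitz field $f$ if and only if $\nu\cdot f(x)\le0$ for every $x\in C$ and every exterior normal $\nu$ at $x$. Here $\nu\neq0$ is an *exterior normal* if $x$ is a nearest point of $C$ to $x+\nu$ (Bony and Brezis; see Redheffer, 1972).
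- **(F6)** A *relaxed trajectory* solves $\dot x=\sum_k\lambda_k(t)f_{u_k}(x)$, for finitely many inputs $u_k$ and measurable convex weights $\lambda_k$. Every relaxed trajectory satisfies $x(0)\rightsquigarrow x(t)$ for $t\ge0$ (Filippov and Ważewski; see Aubin and Cellina, 1984).

## 4 Lossless compression and input rank

Two twins respond identically to the input, but they may respond differently to units that the input has already moved. The following algorithm repeatedly treats those units as additional inputs. The sign of a nonzero vector is the sign of its first nonzero entry.

**Algorithm 4.1 (Input rank).**

$\mathrm{Merge}(M)$, for a matrix with rows $r_1,\dots,r_n$:

1. Eliminate zero rows: $I\gets\{i:r_i\ne0\}$.
2. Partition $I$ into classes according to $\operatorname{sign}(r_i)\,r_i$.
3. Return a matrix with one column per class, having entry $\operatorname{sign}(r_i)$ at each member $i$ and zeros elsewhere.

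$\mathrm{InputRank}(A,B)$:

1. Set $B_0\gets B$.
2. For $k=0,\dots,n$, set $E_k\gets\mathrm{Merge}(B_k)$ and $B_{k+1}\gets[\,B_k,\ AE_k\,]$.
3. Return $\operatorname{irank}(A,B)$, the number of columns of $E_n$.

All new entries are signed sums of entries of $A$, so the algorithm takes polynomial time on rational weights.

Let $V_k$ be the column span of $E_k$. It is cut out by those equations $x_i=0$ and $x_i=\pm x_j$ that hold on the column span of $B_k$. These spaces increase with $k$, and they remain constant once two consecutive ones agree. Thus $V_n$ contains $AV_n$ and the columns of $B$.

Write $AE_n=E_n\bar A$ and $B=E_n\bar B$. Since $\tanh(E_ny)=E_n\tanh y$, every trajectory from rest has the form $x=E_ny$, where $\dot y=\tanh(\bar Ay+\bar Bu)$. Started at rest, the network therefore compresses losslessly to $\operatorname{irank}(A,B)$ units.

**Theorem 4.2.** *The following are equivalent:*

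1. *$\operatorname{irank}(A,B)=n$;*
2. *$\mathcal L(x)=\mathbb R^n$ for every $x$;*
3. *the network is locally controllable at rest.*

*Proof.* (1 ⇒ 2): Let $\mathfrak g$ consist of the analytic fields $X$ with $X(x)\in\mathcal L(x)$ for all $x$. By (F2), it is closed under brackets. We show inductively that it contains every field $X_u(x)=\tanh(Ax+B_ku)$. This holds for $k=0$.

Suppose it holds for $k$, and let $\nu\perp\mathcal L(x)$. Then $\nu\cdot X_u(x)=0$ for all $u$. Group the nonconstant terms of this identity by their affine arguments, up to sign. By (F1), each group has signed coefficient sum zero. These groups refine the classes of $\mathrm{Merge}(B_k)$, so $\nu\perp V_k$. Hence every constant field $v\in V_k$ lies in $\mathfrak g$.

Bracketing with $v$ differentiates a field in direction $v$. The analytic function $t\mapsto\nu\cdot X_u(x+tv)$ therefore has zero Taylor series and vanishes. So $X_u(\,\cdot+v)\in\mathfrak g$, completing the induction. In particular, $V_n\subseteq\mathcal L(x)$.

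(2 ⇒ 3): Apply (F4), using $-f_u(-x)=f_{-u}(x)$.

(3 ⇒ 1): Trajectories from rest stay in $V_n$. ∎

Full input rank lets us ignore approximation errors, as well as directions that no unit reads.

**Lemma 4.3.** *Suppose $\operatorname{irank}(A,B)=n$, and let $Y\subseteq\ker A$ be a subspace. If for all $x,y$ there is $y'\in y+Y$ with $x\rightsquigarrow y'$, then the network is controllable.*

*Proof.* Translation by a vector in $Y$ maps trajectories to trajectories. By Theorem 4.2, all small vectors in $Y$ are reachable from $0$. Translating and concatenating connects any two points of $Y$.

Given $x,y$, the hypothesis supplies $y_1,y_2\in Y$ with $x\rightsquigarrow y_1$ and $0\rightsquigarrow y+y_2$. Hence
$$x\rightsquigarrow y_1\rightsquigarrow-y_2\rightsquigarrow y.$$
The reachable set of $x$ is therefore dense. By (F3), it meets the set of states that reach any given target exactly. ∎

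## 5 Controllability from input rank

Full input rank does not always imply controllability. Consider
$$\dot x_1=\tanh u,\qquad \dot x_2=\tanh(x_1+2x_2).$$
The input rank is two. However, $\Lambda=x_1+2x_2$ satisfies $\dot\Lambda>2\tanh\Lambda-1$, so the region $\Lambda\ge1$ cannot be left. The second unit keeps moving while the input adjusts the first. The difference between two twins can behave similarly if some other unit saturates faster than they do.

Call unit $i$ *lagging* if either

- $b_i=0$, or
- $i$ has a twin, and some row of $B$ equals $\lambda b_i$ with $|\lambda|>1$.

**Theorem 5.1.** *Suppose no lagging unit lies on a cycle or has a directed path to one. Then the network is controllable if and only if $\operatorname{irank}(A,B)=n$.*

For example, the theorem applies to every $A$ when there is one input and all input weights are $\pm1$. It applies to every $B$ when the connection graph is acyclic.

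The proof uses the method of enlarging a family of fields without changing its closed reachable sets (see Jurdjevic, 1997). We first extend the comparison of exponential tails used by Sontag and Sussmann.

**Lemma 5.2.** *Suppose $B$ has no lagging units, and let $\nu,p\in\mathbb R^n$. If $\sum_i\nu_i\tanh(p_i+b_i\cdot u)\le0$ for all $u$, then $\nu$ is orthogonal to the columns of $\mathrm{Merge}(B)$.*

*Proof.* Fix a maximal set $P$ of units with parallel rows. Negating triples $(\nu_i,p_i,b_i)$ as necessary, write $b_i=\beta_ib$ with $\beta_i>0$ for $i\in P$. It suffices to show that the $\nu_i$ sum to zero for each value of $\beta_i$.

Choose $u_0\perp b$ with $b_j\cdot u_0\ne0$ for every $j\notin P$. Add the inequalities at $u+su_0$ and $u-su_0$, and let $s\to\infty$. The terms outside $P$ cancel, leaving
$$\sum_{i\in P}\nu_i\tanh(p_i+\beta_it)\le0\qquad\text{for all }t.$$
The limits $t\to\pm\infty$ give $\sum_{i\in P}\nu_i=0$.

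If some coefficient in $P$ is nonzero, choose $i$ with $\nu_i\ne0$ and $\beta_i$ least. Suppose $\beta_i$ is not maximal in $P$. Then $i$ has no twin, so the sum is asymptotic to $\mp2\nu_i\exp(\mp2(p_i+\beta_it))$ as $t\to\pm\infty$. It takes both signs, a contradiction. Thus only the class with maximal $\beta_i$ has nonzero coefficients, and these sum to zero. ∎

*Proof of Theorem 5.1.* Necessity follows from the invariance of $V_n$. Assume that the input rank is full.

*No lagging units.* Let $C$ be the closure of the reachable set of any state. We show inductively that $C$ is forward invariant under all fields $\tanh(Ax+B_ku)$. This holds for $k=0$.

Appending columns cannot create a lagging unit, so Lemma 5.2 applies to $B_k$. With (F5), it shows that every exterior normal of $C$ is orthogonal to $V_k$. Applying (F5) to constant fields gives $C+V_k=C$. Translating trajectories now shows that $C$ is invariant under $\tanh(Ax+Av+B_ku)$ for every $v\in V_k$. This completes the induction.

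Since $V_n=\mathbb R^n$, we obtain $C=\mathbb R^n$. Apply Lemma 4.3 with $Y=0$.

*General case.* Induct on $n$. If there is a lagging unit, following edges from it leads to a unit $j$ with no outgoing edges. The other units form a network on their own. This smaller network inherits the hypothesis on lagging units and local controllability at rest. By Theorem 4.2 and induction, it is controllable. Apply Lemma 4.3 with $Y$ the $j$th coordinate axis. ∎

## 6 Undecidability of controllability

We now show that no better algorithm can remove the hypothesis of Theorem 5.1.

**Problem CTRL($B$).** The matrix $B$ is fixed. An instance is a rational matrix $A$. It is affirmative if the network $(A,B)$ is controllable.

We reduce from the strict threshold problem for probabilistic automata.

**Problem PFA($d$).** An instance consists of column-stochastic $d\times d$ matrices $M_1,M_2$, a probability vector $\pi$, and a vector $\eta\in[-1,1]^d$, all rational. It is affirmative if $\eta\cdot M_w\pi>0$ for some word $w\in\{1,2\}^*$, where $M_w$ applies the matrices of $w$ in order.

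Here $\eta$ represents the acceptance vector minus the threshold.

**Theorem 6.1 (Blondel and Canterini, 2003).** *PFA($d$) is undecidable for some fixed $d$.*

**Theorem 6.2.** *There are $n$ and $B\in\mathbb Z^{n\times1}$ for which CTRL($B$) is undecidable. This holds under either of the following restrictions:*

- *(a) the nonzero entries of $B$ are positive and distinct, and the only cycle in the connection graph is one self-loop;*
- *(b) no entry of $B$ is zero.*

*Proof sketch (full proof below).* The network stores a scaled probability vector in one of five buffers. Opening gates transfers it between buffers and applies the automaton's matrices. Resetting the vector earns a payoff given by $\eta$. A self-exciting variable $\Lambda$, as in the example of Section 5, falls with payoff and rises with a cost charged for switching gates or breaking the transfer rules.

An accepted word, run with mass $S$, earns payoff of order $S$ at cost $O(\sqrt S)$. The input can then move $\Lambda$ anywhere. If no word is accepted, payoff is bounded by a constant times cost under every input, and a large $\Lambda$ can never return to zero. ◊

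We need the following functions of the scalar input, constructed in Appendix A. From now on, $|\cdot|$ is the $\ell^1$ norm.

**Lemma 6.3.** *For every $D\ge2$, there are $u_*\in\mathbb R$ and rational linear combinations $\chi,h_1,\dots,h_D$ of $\tanh2u,\dots,\tanh((D+4)u)$ such that:*

1. *$\chi(u)$ and $h(u)$ are $O(\exp(-4|u|))$;*
2. *$\chi(u_*)=1$, and $|h(u)|\le C(1-\chi(u))$ for some $C>0$ and all $u$;*
3. *$h_1,\dots,h_D$ are linearly independent.*

*Proof of Theorem 6.2.*

**(Reduction).** Fix $d$ from Theorem 6.1 and consider an instance of PFA($d$).

*Step 1: Buffers.* Take the directed graph on $\{0,1,2,3,4\}$ with edges $0\to j$ and $j\to4$ for $j=1,2,3$, together with $4\to0$. No two edges have the same set of endpoints.

Give the edges $0\to1$, $0\to2$ and $0\to3$ the matrices $M_1$, $M_2$ and $\pi\mathbf1^\top$, respectively. Give the others the identity. Write $M_e$ for the matrix of edge $e$. Set $\eta_e=\eta$ on the *reset edge* $0\to3$, and $\eta_e=0$ elsewhere.

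Let $z\in\mathbb R^D$, with $D=12d+15$, collect these variables:

- a buffer $q^j\in\mathbb R^d$ for each vertex;
- gates $g_e\in\mathbb R^d$, a threshold $s_e$, and its rate setting $\gamma_e$ for each edge;
- a margin $R$.

Write $\sigma_j=\mathbf1\cdot q^j$ for the mass of a buffer, and $\sigma=\sum_j\sigma_j$.

*Step 2: Guards.* Let $\mathcal G$ be the following set of linear forms in $z$, called *guards*:
$$R,\qquad q^j_i,\qquad 2R-g_{e,i},\qquad -3R-g_{e,i}-g_{e',i'}\quad(e\ne e'),$$
$$s_e-\sum_{j\notin e}\sigma_j,\qquad 2\sigma-s_e.$$
Let $\mathcal P$ consist of the guards, the forms $\gamma_e$, and the forms $g_{e,i}-s_e$. These forms are nonzero and distinct up to sign.

*Step 3: Dynamics.* Put $\kappa=0$ for part (a) and $\kappa=1$ for part (b). Suppressing its dependence on $u$, define
$$\psi(p)=\frac{\tanh(p+\kappa u)+\tanh(p-\kappa u)}2=\frac{\sinh2p}{\cosh2p+\cosh2\kappa u}.$$
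It is odd and increasing in $p$, even in $u$, and bounded in magnitude by one. Define the *flows* and the *cost* by
$$\varphi_{e,i}=\chi+\psi(g_{e,i}-s_e),\qquad c=\psi(\Lambda)-\chi+\sum_{p\in\mathcal G}\bigl(\psi(\Lambda)-\psi(p(z))\bigr).$$
Let $F(z,u)$ have $q^j$-component
$$\sum_{e\text{ into }j}M_e\varphi_e-\sum_{e\text{ out of }j}\varphi_e,$$
have $s_e$-component $\psi(\gamma_e)$, and vanish in the other components. The dynamics are
$$\dot z=F(z,u)+Kh(u),\qquad \dot\Lambda=Nc-\sum_e\eta_e\cdot\varphi_e. \tag{1}$$
The positive integers $K$ and $N>d$ are chosen below, in that order. They depend only on $d$ and $\kappa$, so they and the coefficients of $\chi,h$ are fixed constants of the reduction.

*Step 4: The network.* Include units $\dot v_k=\tanh(ku)$ for $k=2,\dots,D+4$. For each $p\in\mathcal P\cup\{\Lambda\}$, include:

- one unit $\dot y_p=\tanh p$ if $\kappa=0$;
- two units $\dot y_p^\pm=\tanh(p\pm u)$ if $\kappa=1$, with $y_p$ denoting their average.

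The right-hand sides of (1) are rational linear combinations of the $\dot v_k$ and $\dot y_p$. *Define* $z$ and $\Lambda$ as the same combinations of the $v_k$ and $y_p$. Each $p$ is then a linear form in the network state, which supplies its row of $A$. Equation (1) holds along every trajectory, and $B$ does not depend on the instance.

For $\kappa=1$, no input weight is zero. For $\kappa=0$, order the units as follows: the $v_k$, those for $\gamma_e$, those for $g_{e,i}-s_e$, those for guards, and the one for $\Lambda$. Every connection goes forward, apart from the self-loop of the last unit.

The input rank is full. Indeed, $V_0$ contains each $v_k$-axis. The functions $\chi,h_1,\dots,h_D$ are independent because $\chi(u_*)=1$ and $h(u_*)=0$. The coefficient of $\chi$ in $\dot\Lambda$ is $-N-\sum_i\eta_i\ne0$. So the map from the $v$-coordinates alone to $(z,\Lambda)$ is onto. The forms in $\mathcal P\cup\{\Lambda\}$ thus remain nonzero and distinct up to sign on these coordinates, and the same follows for the rows of $B_1$.

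**(Affirmative instances are controllable).** Apply Lemma 4.3 to the kernel of $x\mapsto(z,\Lambda)$. By (F6), it suffices to connect any two values of $(z,\Lambda)$ by a relaxed trajectory.

We have $|F|\le C_F$ for a constant depending only on $d$. Since $h$ is odd with independent components, the convex hull of its values contains a neighbourhood of zero. Choose $D+1$ finite mixtures of inputs whose mean values of $h$ form a simplex with zero in its interior.

Fix $K$ so large that, for every $z$, the corresponding mean values of $F+Kh$ form a simplex containing the ball of radius $C_F+1$. This gives two ways to follow a prescribed path.

- *Steering.* Any velocity in that ball is realised by barycentric weights, which depend continuously on position and velocity.
- *Coasting.* Let $0<\delta\le1$. A velocity $F(z,u_*)+\delta\xi$ with $|\xi|\le1$ is realised by giving weight $1-\delta$ to $u_*$ and weight $\delta$ to steering with velocity $F(z,u_*)+\xi$.

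Suppose $\beta=\eta\cdot M_w\pi>0$. For large $S$, put $\rho=\sqrt S$ and $R=8d\rho$. Place $\rho\mathbf1$ in every buffer, and an additional $S\pi$ in buffer $0$. Set all $g_{e,i}=-5R$, all $s_e=3S/2$, and all $\gamma_e=0$.

Follow the closed walk that applies $w$ and then the reset. For each edge $e$ of the walk, do the following, holding unmentioned variables fixed.

1. Steer $\gamma_e$ to $-1$. Coast with $\dot s_e=\psi(-1)|_{u=u_*}$ until $s_e=R/2$. Steer $\gamma_e$ back to zero.
2. For each $i$, steer $g_{e,i}$ to $R$. Coast, transferring coordinate $i$ through $M_e$ at rate two, until only $\rho$ remains in that coordinate of the source buffer. Steer $g_{e,i}$ back to $-5R$.
3. Restore $s_e=3S/2$ as in step 1, using $\gamma_e=1$.

This path returns $z$ to its start. For large $S$, every guard stays at least $\rho$. While coasting, the transferring gate, if any, has $g_{e,i}-s_e=R/2$, and all other gates have $g_{e,i}-s_e\le-5R$. We can therefore take $\delta=O(\exp(-\rho))$, and the mean cost is at most $O(\exp(-\rho))$, whatever the value of $\Lambda$.

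Steering at unit speed takes total time $O(\rho)$, and coasting takes time $O(S)$. The vector transferred across the reset edge is $SM_w\pi$. Hence, with constants depending on $w$ and $N$, the change in $\Lambda$ is at most
$$-\beta S+O(\rho)+O(S\exp(-\rho)).$$
Fix $S$ making this negative.

Steering from $z=0$ to this loop, repeating it often enough, and steering back gives a loop based at $z=0$ that lowers $\Lambda$ by at least one, from any initial value. System (1) is odd in $(z,\Lambda,u)$, so the negated loop raises $\Lambda$ by at least one.

To reach a target $(z^\star,\Lambda^\star)$, first steer to $z=0$. For a parameter $\tau\in\mathbb R$, repeat the raising loop for time $\tau$ if $\tau\ge0$, or the lowering loop for time $-\tau$ otherwise. Then steer straight to $z^\star$ in a fixed, sufficiently long time. The final value of $\Lambda$ is continuous in $\tau$ and unbounded in both directions. For some $\tau$, it equals $\Lambda^\star$.

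**(Negative instances are uncontrollable).** We use the following bound, proved in Appendix B.

**Lemma 6.4.** *There are constants $\Lambda_0\ge1$ and $C_1$, independent of $N$ and of the instance, with the following property. Suppose the instance is negative, $z(0)=0$, and*
$$\Lambda\ge\Lambda_0+\max_{p\in\mathcal P}|p(z)| \tag{2}$$
*throughout $[0,T]$. Then $\Gamma=\int_0^Tc\,dt$ is nonnegative, and*
$$\max_{p\in\mathcal P}|p(z(T))|\le C_1\Gamma,\qquad \int_0^T\sum_e\eta_e\cdot\varphi_e\,dt\le C_1\Gamma.$$

Fix $N>\max(d,2C_1)$. Start from a state with $z=0$ and $\Lambda=\Lambda_0+1$, and apply any input. If (2) holds throughout $[0,T]$, then
$$\Lambda(T)\ge\Lambda_0+1+(N-C_1)\Gamma\ge\Lambda_0+1+\max_{p\in\mathcal P}|p(z(T))|.$$
Thus (2) holds at $T$ with slack one. By continuity, it holds forever, so the state $0$ is unreachable. ∎

**Remark 6.5.** The same reduction shows that it is undecidable whether every state can be returned to rest. Also, affirmative PFA instances are recursively enumerable, so negative ones are not. Consequently, no system of finite, checkable certificates captures exactly the uncontrollable rational networks.

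## 7 Discussion

Lossless compressibility, as measured by the input rank, is the only obstruction to local controllability at rest. It is also the only obstruction to controllability when lagging units do not feed cycles. Without that restriction, no algorithm can recognise all obstructions.

**How small can an undecidable family be?** Our construction uses $O(d^2)$ units, and we have not tried to minimise this number. We also do not claim that every input matrix with a lagging unit gives an undecidable problem. Finding the smallest undecidable width remains open.

**Does undecidability affect typical networks?** The reduction is a worst-case construction that tests an exact threshold. It does not exclude useful sufficient conditions, or algorithms for networks promised to lie far from the boundary of controllability.

**What changes in other recurrent architectures?** We have kept the model of Sontag and Sussmann. Our theorems do not cover leak terms, gating, or discrete time. The invariant subspace from Algorithm 4.1 persists in discrete time and under a uniform leak, so the input rank is a natural starting point for those settings.

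## Appendix A: Construction of the input functions

*Proof of Lemma 6.3.* Let $\mathcal S$ be the space of combinations of the listed functions whose coefficients sum to zero. By (F1), it has dimension $D+2$. All its members are $O(\exp(-4|u|))$.

Writing $t=\tanh2u$, consider
$$\chi_0(u)=\tanh4u-\tanh2u=\frac{t(1-t^2)}{1+t^2}.$$
Its derivative in $t$ is $(1-4t^2-t^4)/(1+t^2)^2$. So it has exactly one positive critical point $u_0$, which is nondegenerate and is the unique global maximiser. The function $\chi_1(u)=\chi_0(3u/2)$ also lies in $\mathcal S$, and $\chi_1'(u_0)\ne0$.

Choose $u_*$ near $u_0$ with $\tanh u_*$ rational. Every $\tanh(ku)$ then has rational value and derivative at $u_*$. The rational combination
$$\chi_0-\frac{\chi_0'(u_*)}{\chi_1'(u_*)}\chi_1$$
has a critical point at $u_*$, and tends to $\chi_0$ uniformly with two derivatives as $u_*\to u_0$. For $u_*$ close enough, this critical point is nondegenerate and is the unique global maximiser. Divide by the maximum value, which is rational, to obtain $\chi$.

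Vanishing together with the first derivative at $u_*$ imposes two rational linear conditions on $\mathcal S$. Choose $D$ independent rational solutions $h_1,\dots,h_D$. Near $u_*$, Taylor's theorem gives $|h|=O(1-\chi)$. Elsewhere, $h$ is bounded and $1-\chi$ is bounded away from zero. ∎

## Appendix B: Payoff is bounded by cost

*Proof of Lemma 6.4.* Implied constants depend only on $d$ and $\kappa$. In particular, they may involve $K$ but not $N$.

Call $z$ *legal* if every guard is at least one. Call an edge $e$ *active* if $z$ is legal and $g_{e,i}-s_e\ge-R$ for some $i$. Define
$$\hat\varphi_{e,i}=\psi(\Lambda)+\psi(g_{e,i}-s_e),$$
which is nonnegative by (2).

**Step 1: Instantaneous estimates.** For sufficiently large $\Lambda_0$, we claim that $c\ge0$ and:

- (i) $|h|+|\psi(\Lambda)-\chi|=O(c)$, so $\varphi=\hat\varphi+O(c)$;
- (ii) $|\dot z|=O(c)$ when $z$ is illegal;
- (iii) $|\hat\varphi_e|=O(c)$ when $e$ is inactive.

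Since $\psi(1)$ is at least a constant times $\exp(-2|u|)$, Lemma 6.3 gives $U$ such that $2|\chi|+|h|\le\psi(1)$ whenever $|u|\ge U$.

Suppose $|u|\ge U$. By (2), the guard terms of $c$ are nonnegative, so $c\ge\psi(\Lambda)/2$. Each of $\chi$, $h$ and $\psi(p(z))$ has magnitude at most $\psi(\Lambda)$. All three claims follow.

Suppose $|u|\le U$. Then $1-\psi(p)$ is within a factor $\exp(2U)$ of $1-\tanh p$, for every real $p$. Consider the sum of nonnegative terms
$$\bar c=1-\chi+\sum_{p\in\mathcal G}(1-\psi(p(z))).$$
Using (2) and $1-\tanh R\ge\exp(-2|R|)$, we obtain
$$1-\psi(\Lambda)\le2\exp(4U-2\Lambda_0)\,(1-\psi(R)).$$
Since $R$ is a guard, we can fix $\Lambda_0$ so that
$$c=\bar c-(|\mathcal G|+1)(1-\psi(\Lambda))\ge\bar c/2.$$
Claim (i) now follows from Lemma 6.3. If $z$ is illegal, $\bar c$ is bounded away from zero, giving (ii) and (iii). If $z$ is legal and $e$ is inactive, then $\hat\varphi_{e,i}\le1-\psi(R)\le\bar c$, giving (iii).

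**Step 2: Size of the state.** Flows conserve total mass. By (i), the variables $g,\gamma,R,\sigma$ therefore have derivatives $O(c)$, and remain $O(\Gamma)$. At legal times, the guards give $0\le q^j_i\le\sigma$ and $0\le s_e\le2\sigma$, so $|z|=O(\Gamma)$.

At any other time, integrate (ii) from the last legal time, or from zero if there is none. Thus $|z|=O(\Gamma)$ throughout $[0,T]$, proving the first bound.

**Step 3: Changes of active edge.** If gate $g_{e,i}$ witnesses that $e$ is active, the guards give
$$g_{e,i}\ge-R,\qquad \sum_{j\notin e}\sigma_j\le s_e\le g_{e,i}+R\le3R. \tag{3}$$
Two edges cannot be active together, since gates on different edges sum to less than $-2R$. The edges' sets of active times are thus disjoint compact sets, at positive distance from one another.

Group these times into finitely many successive *blocks* $[t_k,t_k']$. One edge $e_k$ is active at both ends of block $k$, no other edge is active within it, and $e_{k+1}\ne e_k$. Outside the blocks, no edge is active, so $\dot q^j=O(c)$ for every $j$.

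Let $\Gamma_k$ be the integral of $c$ over the gap $[t_k',t_{k+1}]$. Let $g$ and $g'$ be gates witnessing activity at its left and right ends. At the left end, $g\ge-R$ and $g+g'\le-3R$, so $g-g'\ge R$. Similarly, $g'-g\ge R$ at the right end. Gates move at speed $O(c)$, so
$$R(t_k')+R(t_{k+1})=O(\Gamma_k).$$
By (3), at both ends of the gap, every buffer not shared by $e_k$ and $e_{k+1}$ has mass $O(\Gamma_k)$. These edges share at most one buffer.

**Step 4: Payoff within a block.** Put $Q=\sum_jq^j$ and
$$\Phi(q)=\max\Bigl(0,\ \sup_w\eta\cdot M_wq\Bigr).$$
This function is $1$-Lipschitz and positively homogeneous. Since the instance is negative, $\Phi(\pi)=0$. For every edge $e$ and every $q\ge0$,
$$\Phi(M_eq)+\eta_e\cdot q\le\Phi(q). \tag{4}$$
For the reset edge, the left side is $\eta\cdot q$, which is the empty word's term in the supremum. For the other edges, the inequality follows by restricting the supremum.

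Consider a block $[t,t']$ other than the first or last, with edge $e=(j\to j')$. Let $\varepsilon$ be the integral of $c$ over the block and its two adjacent gaps. Put $W=\int_t^{t'}\hat\varphi_e\ge0$. By (i) and (iii),
$$q^j(t')=q^j(t)-W+O(\varepsilon),\qquad q^{j'}(t')=q^{j'}(t)+M_eW+O(\varepsilon).$$
At each end of the block, all buffers are nonnegative. By Step 3, those outside $e$, and at least one of $j,j'$, have mass $O(\varepsilon)$. There are two cases.

- If that buffer is $j$ at time $t$, or $j'$ at time $t'$, then nonnegativity and $|M_eW|=|W|$ give $W=O(\varepsilon)$. Hence $Q(t')=Q(t)+O(\varepsilon)$.
- Otherwise, $Q(t)=W+O(\varepsilon)$ and $Q(t')=M_eW+O(\varepsilon)$.

In both cases, using (4) in the second,
$$\eta_e\cdot W\le\Phi(Q(t))-\Phi(Q(t'))+O(\varepsilon).$$

**Step 5: Summation.** Sum this inequality over the interior blocks. Each gap is counted at most twice, and $\Phi(Q)$ changes by $O(\Gamma_k)$ across gap $k$. The sum therefore telescopes to at most $O(\Gamma)$, since $|Q|=O(\Gamma)$ by Step 2.

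In each of the first and last blocks, the transferred mass is at most the initial mass of the source buffer plus $O(\Gamma)$. This is also $O(\Gamma)$. Finally, inactive edges and the replacement of $\hat\varphi$ by $\varphi$ contribute $O(\Gamma)$, by (i) and (iii). This proves the second bound. ∎
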